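\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{cite}
\newcommand{\prob}[1]{\mathsf{Pr}\left( #1 \right)}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\En}{\mathcal{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{On the Time Cost of Noise in Random Planar Networks with Power Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We determine, up to constant factors, the time needed to compute the
  maximum and the histogram of binary data in a random planar network
  of $n$ nodes with power control. Each transmission may use any range
  up to $r$, where $r$ is at least a constant multiple of the
  connectivity radius. We assume oblivious schedules, one bit per
  slot, the protocol model of interference, and independent binary
  symmetric noise at a fixed rate. The maximum takes
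  $\Theta(1/r+\log^{3/2}n/\sqrt{\log\log n})$ slots, against
  $\Theta(1/r+\log n)$ without noise. The histogram takes
  $\Theta(1/r+\log^{3/2}n)$ slots with or without noise. Thus, when
  long ranges are available, noise increases the order of the time for
  the maximum but not for the histogram. This is the reverse of its
  known effect on the number of transmissions near the connectivity
  radius.
\end{abstract}

\section{Introduction}
We study how quickly a planar sensor network can deliver a function of
its readings to a sink, and how much of the delay is caused by noise on
the wireless links.

Most work on this question gives all nodes one range, close to the
connectivity radius. Giridhar and Kumar \cite{Giridhar05} study
throughput without noise, and Khude, Kumar and Karnik \cite{Khude05}
show that the maximum (MAX) takes $\Theta(\sqrt{n/\log n})$ time. For
noisy links, Ying, Srikant and Dullerud \cite{Ying06} compute the
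histogram with $O(n\log\log n)$ transmissions, which Dutta et al.\
\cite{Dutta08} prove optimal. Our starting point is the paper of
Kanoria and Manjunath \cite{Kanoria07}. They compute both functions
under noise in $\Theta(\sqrt{n/\log n})$ time, and MAX with only $O(n)$
transmissions. Other values of the common range are treated in
\cite{Karamchandani11}.

The time in \cite{Kanoria07} is the hop diameter of the network, and
the coding theorem of Rajagopalan and Schulman \cite{Rajagopalan94}
hides the cost of noise inside it. This leaves open what noise costs
once the diameter is no longer the obstacle. If nodes can adjust their
power, noiseless aggregation takes logarithmic time. Balister et al.\
\cite{Balister11} study this regime, without interference and with a
whole partial sum sent in each slot. Under noise, protecting every
level of an aggregation tree by a block code gives $O(\log^2 n)$ time.
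The coding theorem does not directly improve on this, because it keeps
all links busy and links of different lengths compete for the same
area. We know of no earlier bound that narrows the gap between
$\log n$ and $\log^2n$. Noise is known to force a growing overhead for
some specially constructed tasks in radio and single-hop networks
\cite{Efremenko19,Efremenko21}, but those results do not cover MAX or
the histogram. In this paper we close the gap for both functions, for
oblivious protocols in the protocol model.

\section{Model and Problem Description}
The $n$ nodes are placed independently and uniformly in $[0,1]^2$, and
we identify a node with its position. Node $u$ holds a bit $x_u$. One
node is the sink, and it must output $\phi(x)$. For binary data, MAX is
the OR and the histogram amounts to $\sum_u x_u$. We write $\log$ for
the logarithm to base two.

Time is slotted and a transmission carries one bit. Each transmission
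has its own range in $(0,r]$, where
\begin{equation}
  24\sqrt{(\log n)/n}\le r\le\sqrt2 .
  \label{eq:range}
\end{equation}
Interference follows the protocol model \cite{Gupta00} with a constant
$\Delta>0$. Suppose that $u$ transmits with range $r_u$. Another node
$v$ has a \emph{reception} from $u$ if $|u-v|\le r_u$ and
$|w-v|\ge(1+\Delta)r_w$ for every other node $w$ transmitting in that
slot. A node therefore has at most one reception per slot. In a slot
without a reception it learns nothing. Each reception is flipped
independently with a fixed probability $\epsilon\in(0,1/2)$. The case
$\epsilon=0$ is called noiseless.

As in \cite{Kanoria07,Dutta08}, protocols are \emph{oblivious}. The
transmitters and ranges in every slot are fixed once the placement is
known. A transmitted bit may be any function of the sender's input, its
earlier receptions and random coins, which may be shared. Local
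computation is free.

Let $T^*(\phi)$ be the least number of slots in an oblivious protocol
that computes $\phi$ with error probability at most $1/3$ on every
input. ``With high probability'' refers to the placement, as
$n\to\infty$. Implied constants may depend on $\epsilon$ and $\Delta$,
but not on $r$, and $n$ is assumed large.

\subsection{Summary of Results and Organization of the Paper}
In this model we prove that, with high probability, $T^*$ has the
following orders (Theorem~\ref{thm:main}).
\begin{center}
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{l|c|c}
 & Noiseless & Noisy\\ \hline
MAX & $\frac1r+\log n$ &
  $\frac1r+\frac{\log^{3/2}n}{\sqrt{\log\log n}}$\\
Histogram & $\frac1r+\log^{3/2}n$ & $\frac1r+\log^{3/2}n$
\end{tabular}
\end{center}
At the smallest $r$, all four entries reduce to the time found in
\cite{Kanoria07}. With unrestricted ranges, noise slows MAX by a factor
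of $\Theta(\sqrt{\log n/\log\log n})$. So there is no coding theorem
with constant time overhead in this model, even for OR.

Sections~\ref{sec:max} and~\ref{sec:hist} give the protocols.
Section~\ref{sec:lower} gives the lower bounds, which come from a
circular cut whose radius grows exponentially with time.
Section~\ref{sec:disc} draws consequences for energy and for other
functions.

\section{MAX with Power Control}
\label{sec:max}
The protocol has three stages. Stage~1 counts the ones in small
squares. Stage~2 moves to larger and larger squares until the range
limit is reached, and Stage~3 carries the result to the sink. The first
and last stages adapt \cite{Ying06,Kanoria07}. The second is new.

Divide the unit square into \emph{cells} of side $\ell=2^{-J}$, where
$16\log n\le n\ell^2<64\log n$. By the Chernoff bound, with high
probability every cell has between $8\log n$ and $128\log n$ nodes. We
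assume this in both protocols. A \emph{square} will mean a dyadic
square of side at least $\ell$, and its \emph{count} is the number of
ones in it. Choose a \emph{leader} node in every square, so that the
leader of a square larger than a cell also leads one of its four
children, and the sink leads every square containing it. Let $H$ be the
largest dyadic side with $3H\le r$. Then $H>r/6$, and $H\ge\ell$ by
(\ref{eq:range}).

Fix a dyadic side $h\in[\ell,H]$ and one sender in each square of side
$h$. Colour these squares by their row and column indices modulo
$\lceil3(1+\Delta)\rceil+2$. Let the colours transmit in turn with
range $3h$. Each sender is then received by all other nodes in its
square and in the four adjacent squares, since every other simultaneous
sender is at least $3(1+\Delta)h$ away from them. Repeating this an odd
constant number of times and taking majorities reduces the flip
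probability below a small constant $\eta$, to be fixed later. We call
the whole operation an \emph{$h$-round}. It takes $O(1)$ slots, and its
errors are independent across receivers and rounds. A sender knows its
own bit exactly.

We use the following coding theorem. In one \emph{step} of a network,
every link carries one bit in each direction.

\begin{theorem}[Theorem 1.1 of \cite{Rajagopalan94}]
  \label{thm:rs}
  A protocol of $T$ steps on a noiseless network with $N$ processors
  and maximum degree $d$ can be simulated over independent binary
  symmetric channels of capacity $C$ in
  $O((T\log(d+1)+\log N)/C)$ steps, with failure probability
  $e^{-\Omega(T)}$.
\end{theorem}

We apply it to the pipelined addition of \cite{Kanoria07}. Consider a
path with at most $4k$ links, whose nodes $0,1,\ldots$ hold $k$-bit
integers. Without noise, node $i$ can send the $j$th least significant
bit of its partial sum in step $i+j$. The last node then knows the sum
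modulo $2^k$ after $5k$ steps. Pad this protocol with idle steps to a
sufficiently large multiple of $k$ and apply Theorem~\ref{thm:rs}.

\begin{lemma}
  \label{lem:path}
  Fix any constant $A$. On a noisy path with at most $4k$ links, the
  last node can learn the sum modulo $2^k$ of the nodes' $k$-bit
  integers in $O(k)$ steps, with error probability at most $2^{-Ak}$.
  In particular, a $k$-bit message can be sent along the path with
  these guarantees.
\end{lemma}

\subsection{Stage 1: Counting in Small Squares}
Within a cell we use reception diversity as in
\cite{Gallager88,Ying06}. Let the cell have $N$ nodes. Each node
broadcasts its bit in $O(\log\log n)$ $\ell$-rounds, so that a given
listener decodes it wrongly with probability at most $1/(100N)$. Each
node adds up the bits it has decoded and reports the total to the
leader by Lemma~\ref{lem:path}, with $k=\Theta(\log\log n)$. The
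reports are independent, and each is wrong with probability at most
$1/50$. The most frequent report is therefore wrong with probability at
most $2^N50^{-N/2}\le n^{-8}$.

Put $B=\lceil\log(n+1)\rceil$. To double the side, the leaders of four
sibling squares send their counts in turn to the leader of the parent.
By Lemma~\ref{lem:path} with $k=B$, this takes $O(\log n)$ slots and
fails with probability $O(n^{-3})$. There are $O(n/\log n)$ squares in
all, so we have the following.

\begin{lemma}
  \label{lem:stage1}
  Let $h_0$ be a dyadic side with $\ell\le h_0\le\min\{H,\ell\log n\}$.
  The leaders of all squares of side $h_0$ can learn their counts in
  $O(\log n\log\log n)$ slots and $O(n\log\log n)$ transmissions, with
  error probability $O(n^{-2})$.
\end{lemma}

\subsection{Stage 2: Climbing the Scales}
A single node needs $\Omega(\log n)$ receptions to learn a bit with
error probability $1/n$. We cannot afford this at every scale, so
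intermediate results will be held by groups of nodes. If $g$ nodes each
listen to $g$ transmissions of a bit, then in $g$ rounds the group
learns it with error probability $2^{-\Omega(g^2)}$. This is again the
diversity of \cite{Gallager88}, and a square root of a logarithm also
appears in the single-hop simulation of \cite{Efremenko21}. Used once
per doubling of the side, it leads to time $O(\log^{3/2}n)$.

To do better we cross $\Theta(\log\log n)$ scales at once. As in the
witness method of \cite{Newman04,Kanoria07}, we first select one
candidate with moderate reliability. We then use the whole area around
it to convey its bit with high reliability.

Let $K=\lfloor\frac1{10}\log\log n\rfloor$ and $G=2^{K+2}$. Let $g_0$
be the least power of two that is at least $\sqrt{(\log n)/K}$. Put
$g_i=g_0/2^i$ for $i\le K$, and $\tau=Kg_0$. Then
$\tau=\Theta(\sqrt{\log n\log\log n})$, every $g_i$ divides $\tau$, and
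\begin{equation}
  g_0\tau\ge\log n,\quad g_K\ge\log^{1/3}n,\quad G^2\le16\log^{1/5}n .
  \label{eq:par}
\end{equation}

Each square $Q$ used in this stage has a bit $y(Q)$, which no node need
know. It also has an \emph{announcement}, a sequence of $\tau$ bits
broadcast to all nodes of $Q$. The announcement is \emph{sound} if at
most $\tau/8$ of the bits sent differ from $y(Q)$.

Choose $h_0\in[\ell,G\ell)$ so that $H/h_0$ is a power of $G$, and
apply Lemma~\ref{lem:stage1}. For $Q$ of side $h_0$, let $y(Q)$
indicate whether the leader's count is positive. The leader makes the
announcement by sending $y(Q)$ in $\tau$ $h_0$-rounds.

A \emph{sub-stage} passes from side $h$ to side $Gh$. It runs in
parallel in all squares $P$ of side $Gh$. We call the $G^2$ squares of
side $h$ in $P$ its \emph{tiles}, and the first $2^K$ tiles on the
diagonal of $P$ its \emph{exits}. Set aside $66\tau$ \emph{relays} in
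every tile and $\tau/2^K$ \emph{announcers} in every exit. These nodes
are distinct from each other and from the tile leaders, which is
possible because $\tau=o(\log n)$. The sub-stage has four parts.

\emph{1) Polling.} Each tile leader takes the majority of its tile's
announcement. The tile leaders then take turns to repeat their results
in $\lceil\log^{1/4}n\rceil$ $Gh$-rounds each, and the leader of $P$
decodes them by majority. It chooses a tile $Q^*$ that reported $1$, or
an arbitrary tile if none did. We \emph{define} $y(P)=y(Q^*)$. By
(\ref{eq:par}), polling takes $O(\tau)$ slots.

\emph{2) Pointing.} The leader of $P$ broadcasts the $2K+4$ bits of the
address of $Q^*$, each in $g_0$ $Gh$-rounds. Every node decodes them by
majority. This takes $O(\tau)$ slots. Below we describe the roles
determined by $Q^*$. Each node plays the role determined by the address
that it decoded.

\emph{3) Relaying.} Index the rows and columns of tiles so that $Q^*$
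is $(1,1)$ and the indices increase towards the farther sides of $P$.
Then tile $(u,u)$ lies in $P$ for $1\le u<2^{K+1}$. Take the binary
tree on these integers in which the parent of $u$ is
$u'=\lfloor u/2\rfloor$. Match its $2^K$ leaves with the exits in
order.

Each vertex has a \emph{route} of tiles. The route of the root is $Q^*$
alone. The route of $u>1$ leaves $(u',u')$, follows row $u'$ to column
$u$, and follows that column to $(u,u)$. Excluding $(u',u')$, it has at
most $2^{i+1}$ tiles if $u$ has depth $i$. If $u$ is a leaf, the route
continues along row $u$ and then along a column to the exit of $u$.
This adds at most $2G$ tiles.

A \emph{station} is an occurrence of a tile on a route. Its
\emph{predecessor} is the previous station on that route or, for the
first station, the last station of the parent's route. A row is used by
at most two first horizontal legs and one second horizontal leg. A
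column is used by at most one vertical leg of each kind. Counting the
root, a tile therefore holds at most six stations.

Relaying is divided into \emph{beats} of six $h$-rounds each. By a
fixed rule, each station in a tile gets one of the six rounds. Every
station sends a stream of $\tau$ bits in consecutive beats, each bit
from a different relay. At depth $i$ the stream is divided into
\emph{blocks} of $g_i$ consecutive positions.
\begin{itemize}
\item The root station starts in the first beat. Each of its relays
  sends the majority of the announcement of $Q^*$, as it received it.
\item A station at depth $i\ge1$ starts $g_i$ beats after its
  predecessor. Its relay for position $j$ listens to the predecessor at
  the $g_i$ positions of its own block, and sends their majority.
\end{itemize}
The lag of $g_i$ beats ensures that these positions have already been
sent. The total lag from the root to an exit is at most
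\[
  \sum_{i=1}^K2^{i+1}g_i+2Gg_K=(2K+8)g_0\le10\tau .
\]
Hence $11\tau$ beats suffice. In every tile, the $66\tau$ relays are
assigned in advance to the $66\tau$ rounds, and a relay with no role
sends $0$. The schedule therefore does not depend on $Q^*$.

\emph{4) Announcing.} Each announcer takes the majority of the whole
stream of the last station of the leaf matched with its exit. The
$\tau$ announcers send their results in one $Gh$-round each. This is
the announcement of $P$.

The sub-stage takes $O(\tau)$ slots. We now suppose that the
announcement of $Q^*$ is sound, and show that the announcement of $P$
is very likely to be sound.

Give weight $g_i$ to each relay with a role at depth $i$, and weight
$g_0$ to each announcer. Call such a node \emph{faulty} if at least a
quarter of its copies of some address bit are flipped, or at least a
quarter of the receptions whose majority it should send are flipped.
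Call a bit \emph{wrong} if it differs from $y(P)$. A node that is not
faulty sends $y(P)$ whenever at most a quarter of the bits it should
listen to were wrong when sent.

Condition on the bits sent in the tile announcements, on the tiles'
values $y$, and on $Q^*$. None of these depends on the noise with which
relays received those announcements, or on the noise in parts 2 and~3.
Faults of different nodes depend on disjoint sets of these noise
variables, so they are independent. A node of weight $g$ is faulty with
probability at most $(2K+5)(2\eta^{1/4})^{g}$. Put $A=1560$. Since
$g\ge\log^{1/3}n$, we can fix $\eta$ so that this is at most
$2^{-2Ag}$. Let $F$ be the total weight of the faulty nodes in $P$.
Only $O(G^2\tau)$ nodes have a weight, so
\[
  \Ex\,2^{AF}\le\left(1+2^{-Ag_K}\right)^{O(G^2\tau)}\le2 .
\]
Markov's inequality and (\ref{eq:par}) give
\begin{equation}
  \prob{F>g_0\tau/520}\le2n^{-3}.
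  \label{eq:F}
\end{equation}

Call a block \emph{broken} if more than an eighth of its relays are
faulty. Call a pair $(u,j)$, with $u$ a leaf and $1\le j\le\tau$,
\emph{lost} if position $j$ lies in a broken block at some station on
the way from the root to the exit of $u$. Each block outside the root
is contained, as a set of positions, in a block of the predecessor that
is at most twice as long. Suppose that $(u,j)$ is not lost. By
induction from the root, at every station on the way the block
containing $j$ has at most an eighth of its bits wrong. Indeed, if this
holds at one station, the relays of the next block listen to bits of
which at most a quarter are wrong, so only the faulty ones can err.

A broken block at depth $i$ contains faulty weight more than $g_i^2/8$.
It causes the loss of a fraction $g_i/(2^i\tau)=g_i^2/(g_0\tau)$ of all
pairs. Hence at most a fraction $8F/(g_0\tau)$ of the pairs are lost,
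and at most a fraction $64F/(g_0\tau)$ of the leaves lose more than
$\tau/8$ positions. For any other leaf, the lost positions form whole
blocks of its last stream, and so that stream has at most $\tau/4$
wrong bits. The announcers of such a leaf are right unless they are
faulty. At most $F/g_0$ announcers are faulty. The fraction of wrong
bits in the announcement of $P$ is thus at most $65F/(g_0\tau)$. By
(\ref{eq:F}), the announcement is sound except with probability
$2n^{-3}$.

It follows that, except with probability $O(n^{-2})$, Stage~1 is
correct and all announcements are sound. If $x=0$ and Stage~1 is
correct, then every $y(Q)$ is $0$, whatever happens in the polls.
Suppose instead that $x_w=1$. The poll of a tile with a sound
announcement fails to return its bit $y$ with probability at most
$2^{-\log^{1/4}n}$. The squares containing $w$ conduct only
$O(G^2\log n)$ polls. With probability $1-o(1)$ all of these are right,
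and then $y(Q)=1$ for each of these squares.

Finally, in each square $Q$ of side $H$, let $\lceil\log n\rceil$ nodes
each take the majority of the announcement and send it to the leader in
one $H$-round. Given a sound announcement, these reports are wrong
independently with probability at most $2\eta$. For small $\eta$, their
majority is $y(Q)$ except with probability $n^{-3}$.

There are $O(\log n/K)$ sub-stages. Each uses $O(\tau)$ transmissions
per tile, and the number of tiles decreases geometrically from at most
$\ell^{-2}$. We have proved the following.

\begin{lemma}
  \label{lem:stage2}
  Stage~2 takes $O(\log^{3/2}n/\sqrt{\log\log n})$ slots and $O(n)$
  transmissions. With probability $1-o(1)$, it leaves bits at the
  leaders of the squares of side $H$ whose maximum is $\max_u x_u$.
\end{lemma}

\subsection{Stage 3: Delivery to the Sink}
We add the values held at side $H$ by the method of \cite{Kanoria07}.
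Sums move along the rows of squares to the column of the sink, first
from the left and then from the right. They then move along that
column, from above and from below. Cut each of these paths into
segments of $B$ links, the last possibly shorter. Process the segments
in order by Lemma~\ref{lem:path} with $k=B$, using $H$-rounds and
treating all rows in parallel. The last node of a segment replaces its
value by the sum over the segment. Each path has at most $1+1/(HB)$
segments, and each of the fewer than $H^{-2}$ links is used $O(B)$
times.

\begin{lemma}
  \label{lem:stage3}
  Suppose that the leaders of the squares of side $H$ hold nonnegative
  integers with sum at most $n$. The sink can learn the sum in
  $O(1/r+\log n)$ slots and $O(n)$ transmissions, with error
  probability $O(n^{-2})$.
\end{lemma}

For MAX, the sink outputs $1$ if the sum is positive.
Lemmas~\ref{lem:stage1}--\ref{lem:stage3} together give the upper
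bound.

\begin{theorem}
  \label{thm:maxup}
  Under (\ref{eq:range}), with high probability an oblivious protocol
  computes MAX over noisy links with error probability $o(1)$ in
  $O(1/r+\log^{3/2}n/\sqrt{\log\log n})$ slots.
\end{theorem}

\section{The Histogram with Power Control}
\label{sec:hist}
Only Stage~2 has to change. We split each count into about
$\sqrt{\log n}$ short residues, which travel side by side over short
links. The residues form a Chinese remainder code \cite{Goldreich00},
so they can be added without decoding. Errors then need to be removed
only once in about $\sqrt{\log n}$ doublings of the side.

Let $q$ be the power of two with $\sqrt{\log n}\le q<2\sqrt{\log n}$.
By Bertrand's postulate, choose primes
$p_i\in(2^{2q+i-1},2^{2q+i})$ for $1\le i\le q$. A residue modulo $p_i$
has at most $3q$ bits. Any $q/2$ of these primes have product greater
than $2^{q^2}\ge n$. Hence two distinct integers in $[0,n]$ agree in
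fewer than $q/2$ residues. If fewer than $q/4$ of the residues of such
an integer are corrupted, it is still the unique integer in $[0,n]$
that agrees with more than $3q/4$ of them.

Apply Lemma~\ref{lem:stage1} with $h_0=\min\{q\ell,H\}$. If $h_0=H$, go
directly to Stage~3. Otherwise, divide each square $Q$ of side at least
$h_0$ into $q\times q$ equal squares. Call the leader of the $i$th of
them on the diagonal the \emph{$i$th holder} of $Q$.

An \emph{epoch} starts with the counts known to the leaders at some
side $h$, and ends with the counts known at side $h'=\min\{2^qh,H\}$.
Each transfer in it uses Lemma~\ref{lem:path} with $k=3q$ and $A=7$.

\emph{1) Encoding.} Using $h$-rounds, the leader of each square of side
$h$ sends its count modulo $p_i$ to the $i$th holder, for
$i=1,\ldots,q$ in turn. This takes $O(q^2)$ slots.

\emph{2) Adding.} For $s=h,2h,\ldots,h'/2$ we pass from side $s$ to
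side $2s$. View a parent square as a $2q\times2q$ grid of tiles of side
$s/q$. The $i$th holder of the parent leads a tile in column $2i-1$ or
$2i$. Treat the four children in turn. For all $i$ at once, the $i$th
holder of the child sends its residue to the $i$th holder of the
parent. The residue travels through tile leaders, first along a row and
then along a column, over fewer than $4q$ links. Different $i$ use
different rows and different columns, so a tile lies on at most two of
the paths. One step on all the paths therefore takes four
$(s/q)$-rounds. The parent's holder adds the four residues modulo
$p_i$. Each doubling takes $O(q)$ slots, and the whole part takes
$O(q^2)$.

\emph{3) Decoding.} Using $h'$-rounds, the holders of each square $P$
of side $h'$ send their residues in turn to its leader, who decodes the
count. This takes $O(q^2)$ slots.

Suppose that the counts are correct when the epoch starts, and fix $P$.
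The $i$th residue received by its leader depends on at most
$3\cdot4^q$ transfers. It is therefore wrong with probability at most
$3\cdot4^q\cdot2^{-21q}\le2^{-16q}$. Different residues depend on
disjoint sets of receptions, so these events are independent. The
probability that at least $q/4$ of them occur is at most
\[
  2^q\left(2^{-16q}\right)^{q/4}\le2^{-3q^2}\le n^{-3}.
\]

There are at most $\lceil J/q\rceil=O(\sqrt{\log n})$ epochs, each of
$O(\log n)$ slots. Each doubling uses $O(q)$ transmissions per tile,
and encoding and decoding use $O(q^2)$ per square. The total is
$O(q/\ell^2)=O(n)$. A union bound over the squares, followed by
Lemma~\ref{lem:stage3}, completes the argument.

\begin{theorem}
  \label{thm:histup}
  Under (\ref{eq:range}), with high probability an oblivious protocol
  computes the histogram, over noisy or noiseless links, with error
  probability $O(n^{-2})$ in $O(1/r+\log^{3/2}n)$ slots.
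\end{theorem}

\section{Lower Bounds on the Computation Time}
\label{sec:lower}
Consider any oblivious protocol with $T$ slots. The \emph{reach}
$\lambda(\alpha)$ of a transmission $\alpha$ is the distance to its
farthest receiver, or $0$ if it has none. Put
\[
  \En=\sum_\alpha\lambda(\alpha)^2 .
\]
Up to a constant, this is the radiated energy needed when the path loss
exponent is two.

We recall the packing argument of \cite{Gupta00}. Suppose that $u$ and
$u'$ transmit in the same slot with positive reaches $\lambda$ and
$\lambda'$. The farthest receiver of $u$ is at least
$(1+\Delta)\lambda'$ from $u'$, so
$|u-u'|\ge(1+\Delta)\lambda'-\lambda$. Averaging with the symmetric
inequality gives $|u-u'|\ge\Delta(\lambda+\lambda')/2$. Thus the open
discs of radius $\Delta\lambda(\alpha)/2$ about the transmitters of one
slot are disjoint. They lie in a region of bounded area, and so
\begin{equation}
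  \En=O(T).
  \label{eq:pack}
\end{equation}

\subsection{A Moving Cut}
Fix, before the placement, a set $S$ of $m\ge n^\gamma$ nodes, where
$\gamma>0$ is a constant. For MAX and the histogram, $S$ will contain
all the nodes. Put
\[
  a=m^{-1/4},\quad b=m^{-1/8},\quad L=\ln(b/a)=\tfrac18\ln m .
\]
For $z\in[0,1]^2$, the \emph{core} of $z$ is the set of nodes of $S$
within distance $a$ of $z$. Let $D(z)$ be the closed disc of radius $b$
about $z$. Apply the Chernoff bound to a grid with side between $a/3$
and $a/2$. It shows that, with high probability, every core has at
least $\sqrt m/18$ nodes. We assume this from now on.

A \emph{path} from $u_0$ to $u_k$ is a sequence of receptions in which
$u_i$ receives from $u_{i-1}$ in slot $t_i$, with $t_1<\cdots<t_k$. An
input can affect another node only along a path.

Let $\nu=L/(2T)$. For $\theta\in[0,L/2]$, consider a circle about $z$
whose radius at time $t\in\{0,\ldots,T\}$ is
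\[
  \rho_t=a\,e^{\theta+\nu t}\in[a,b].
\]
Let $\alpha$ be a transmission by $u$ in slot $t'$, and let
$0\le t<t'$. We call the pair $(\alpha,t)$ \emph{critical} if
\begin{equation}
  |u-z|\le\rho_t\quad\text{and}\quad|u-z|+\lambda(\alpha)>\rho_{t'} .
  \label{eq:crit}
\end{equation}
In that case we also call $\alpha$ a critical transmission. If $u$ has
a reception in slot $t$, we call it a critical reception. Let $X$ be
the number of critical transmissions and $Z$ the number of critical
pairs. Then $X\le Z$. There are at most $Z$ critical receptions, and
their receivers lie in $D(z)$.

Take a path from a core node $u_0$ to a node outside $D(z)$, and put
$t_0=0$. There is a least $i$ with $|u_i-z|>\rho_{t_i}$, and $i\ge1$.
By the triangle inequality, the transmission of $u_{i-1}$ in slot $t_i$
forms a critical pair with $t_{i-1}$. If $i=1$, then $u_0$ makes a
critical transmission. Otherwise the reception of $u_{i-1}$ on the path
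is critical.

Now choose $z\in[0,1]^2$ and $\theta\in[0,L/2]$ uniformly and
independently. Fix a pair $(\alpha,t)$, and write $g=t'-t$ and
$\lambda=\lambda(\alpha)$. Condition (\ref{eq:crit}) implies
\[
  \lambda>\rho_t(e^{\nu g}-1)\ge\nu g\rho_t .
\]
It also implies $\rho_t-\lambda<|u-z|\le\rho_t$, which confines $z$ to
a set of area at most $2\pi\rho_t\lambda$. The density of $\rho_t$ at
$\rho$ is at most $2/(L\rho)$. The pair is therefore critical with
probability at most
\[
  \int_0^{\lambda/(\nu g)}2\pi\rho\lambda\,\frac{2}{L\rho}\,d\rho
  =\frac{8\pi T\lambda^2}{L^2g}.
\]
Since $\rho_t$ increases with $t$, a transmission is critical exactly
when its pair with $g=1$ is. Summing over $\alpha$, and then over $g$,
gives the following.

\begin{lemma}
  \label{lem:cut}
  For every $z$ and $\theta$, each path from the core of $z$ to a node
  outside $D(z)$ uses a critical transmission. If its first node makes
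  no critical transmission, it contains a critical reception. For
  uniform $z$ and $\theta$,
  \[
    \Ex X\le\frac{8\pi T\En}{L^2},\qquad
    \Ex Z\le\frac{8\pi T\En(1+\ln T)}{L^2}.
  \]
\end{lemma}

\subsection{The Histogram}
Take $m=n$, and suppose that the protocol computes the histogram. The
sink lies in $D(z)$ with probability at most $\pi b^2=o(1)$. By
Markov's inequality, we can fix $z$ and $\theta$ so that the sink is
outside $D(z)$ and $X\le16\pi T\En/L^2$.

Let $U$ be uniform on $\{1,\ldots,\lceil\sqrt n/18\rceil\}$. Give input
$1$ to the first $U$ core nodes and $0$ to all other nodes. Fix the
coins and the noise. If the bits of the critical transmissions are
overwritten by a fixed string, then by Lemma~\ref{lem:cut} the output
does not depend on $U$. The true execution coincides with the
overwritten one for the string that it actually sends. So the output
takes at most $2^X$ values as $U$ varies, and it is correct with
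probability at most $18\cdot2^X/\sqrt n$. This forces
$X\ge\frac12\log n-O(1)$.

\begin{lemma}
  \label{lem:histlow}
  With high probability, every oblivious protocol that computes the
  histogram with error probability at most $1/3$ satisfies
  $T\En=\Omega(\log^3n)$, with or without noise.
\end{lemma}

\subsection{MAX and Other Sensitive Functions}
Now let $\epsilon>0$. Suppose that the protocol computes $\phi$, and
that at some input $x$, flipping any one bit in $S$ changes $\phi$. For
MAX this holds with $x=0$ and $m=n$. We find many disjoint small cuts
and show that noise on them conceals a flipped bit. This last step
follows the idea of the lower bounds for noisy circuits in
\cite{Reischuk91,Gacs94}.

Suppose, for a contradiction, that
\begin{equation}
  \frac{8\pi T\En(1+\ln T)}{L^2}\le\frac{\ln m}{16\ln(1/\epsilon)} .
  \label{eq:contra}
\end{equation}
Take a square grid of points in $[0,1]^2$ with spacing
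$1/\lfloor1/(3b)\rfloor$ and a uniformly random shift. The discs $D(z)$
about its points are disjoint, and a uniformly chosen grid point is
uniform in $[0,1]^2$. By Lemma~\ref{lem:cut} and Markov's inequality,
we can fix the shift and $\theta$ so that at least half the grid points
satisfy $\epsilon^{-Z}\le m^{1/8}$. Discard the point, if any, whose
disc contains the sink. This leaves points $z_1,\ldots,z_M$ with
$M=\Omega(m^{1/4})$.

Let $C_j$ be the set of critical receptions for $z_j$. These sets are
disjoint. Let $C$ be their union. The core of $z_j$ has
$\Omega(\sqrt m)$ nodes, while $z_j$ has only $O(\log m)$ critical
transmissions. So we can choose a core node $w_j$ that makes none of
them. Every path from $w_j$ to a node outside $D(z_j)$ then meets
$C_j$.

Define the \emph{record} $W$ of an execution as follows. It begins with
the coins and has one entry for each reception, in order of time. For a
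reception in $C$, the entry is the bit received. For any other
reception, it says whether the bit was flipped. The input and $W$
determine the execution. Let $\mu_0$ be the law of $W$ on input $x$,
and $\mu_j$ its law when the bit of $w_j$ is flipped.

Hold $W$ fixed and flip the bit of $w_j$. The change spreads only along
paths that avoid $C$. This has two consequences. First, the sink's
output is unchanged, so it is the same function of $W$ under all of
$\mu_0,\ldots,\mu_M$. Second, the bit sent in a reception $e\in C_k$,
$k\ne j$, is unchanged. Otherwise there would be a path from $w_j$ that
ends with $e$ and avoids $C$ before $e$. Such a path would leave
$D(z_j)$ without meeting $C_j$.

The likelihood ratio $\Lambda_j=d\mu_j/d\mu_0$ is therefore a product
of one factor for each $e\in C_j$. The factor is $1$ if the two inputs
lead to the same bit being sent in $e$, which is decided by the earlier
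entries of $W$. Otherwise, under $\mu_0$ and given those entries, it
equals $\epsilon/(1-\epsilon)$ with probability $1-\epsilon$, and
$(1-\epsilon)/\epsilon$ with probability $\epsilon$. In either case its
conditional mean is $1$ and its conditional second moment is at most
$1/\epsilon$. Take conditional expectations from the last entry to the
first. Since the $C_j$ are disjoint, under $\mu_0$ we get
\[
  \Ex\,\Lambda_j\Lambda_k=1\quad(j\ne k),\qquad
  \Ex\,\Lambda_j^2\le\epsilon^{-|C_j|}\le m^{1/8}.
\]
Hence
\[
  \Ex\Bigl(\frac1M\sum_{j=1}^M\Lambda_j-1\Bigr)^2
  \le\frac{m^{1/8}}M=o(1).
\]
By the Cauchy--Schwarz inequality, $\mu_0$ and
$\frac1M\sum_{j\ge1}\mu_j$ are at total variation distance $o(1)$. But
the output equals $\phi(x)$ with probability at least $2/3$ under the
first law and at most $1/3$ under the second. So (\ref{eq:contra}) is
false.

\begin{lemma}
  \label{lem:sens}
  Fix $\epsilon\in(0,1/2)$ and $\gamma>0$. Let $\phi$ be chosen before
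  the placement, and suppose that at some input at least $n^\gamma$
  single-bit flips each change its value. With high probability, every
  oblivious protocol that computes $\phi$ with error probability at
  most $1/3$ satisfies $T\En(1+\ln T)=\Omega(\log^3n)$. The implied
  constant depends on $\gamma$ and $\epsilon$.
\end{lemma}

By (\ref{eq:pack}), Lemma~\ref{lem:histlow} gives
$T=\Omega(\log^{3/2}n)$, and Lemma~\ref{lem:sens} gives
$T=\Omega(\log^{3/2}n/\sqrt{\log\log n})$. Two elementary bounds
remain. The core of some corner contains a node at distance at least
$1/2$ from the sink, and this node needs a path to the sink. Hence
$T\ge1/(2r)$. Also, with one reception per slot, the state of a node
after $t$ slots depends on at most $2^t$ inputs. Hence noiseless MAX
needs $T\ge\log n$.

For noiseless MAX these two bounds are attained. Collect each cell in
$O(\log n)$ rounds, pass one bit from every child to its parent up to
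side $H$, and then pass one bit along the rows and the column of the
sink. With Theorems~\ref{thm:maxup} and~\ref{thm:histup}, this proves
our main result.

\begin{theorem}
  \label{thm:main}
  Consider oblivious protocols with one-bit slots in a random planar
  network under the protocol model, with a range limit $r$ satisfying
  (\ref{eq:range}). With high probability the following hold. For fixed
  $\epsilon\in(0,1/2)$,
  \[
    T^*(\mathrm{MAX})=
    \Theta\left(\frac1r+\frac{\log^{3/2}n}{\sqrt{\log\log n}}\right),
  \]
  while $T^*(\mathrm{MAX})=\Theta(1/r+\log n)$ for $\epsilon=0$. For
  fixed $\epsilon\in[0,1/2)$,
  \[
    T^*(\mathrm{histogram})=\Theta\left(\frac1r+\log^{3/2}n\right).
  \]
\end{theorem}

\section{Discussion}
\label{sec:disc}
\subsection{Number of transmissions}
Both protocols use $O(n\log\log n)$ transmissions, as in \cite{Ying06}.
Only the counting inside cells uses more than $O(n)$. For MAX, that
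step can be replaced by the witness protocol in Lemma~2 of
\cite{Kanoria07}, which works on single-hop cells of $\Theta(\log n)$
nodes. In $O(\log n)$ slots and $O(n)$ transmissions, it leaves bits at
the cell leaders whose maximum is correct, except with an arbitrarily
small constant probability. At constant error probability, the optimal
time for MAX is thus attained with $O(n)$ transmissions.

\subsection{Time and radiated energy}
Lemmas~\ref{lem:cut}--\ref{lem:sens} use no property of interference
except that a node has at most one reception per slot. They are
therefore tradeoffs between time and radiated energy in their own
right.

Lemma~\ref{lem:cut} also does not depend on how much a transmission
carries. If the function depends on every input, then $X\ge1$ whenever
the sink is outside $D(z)$. So $T\En=\Omega(\log^2n)$ with high
probability. For noiseless sums in the plane with path loss exponent
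two, Theorem~1 of \cite{Balister11} attains latency $T$ with expected
energy $O(\max\{1,(\log^2n)/T\})$, after rescaling to the unit square.
The lower bound given there for this case is $\Omega(1)$. Our bound
shows that their upper bound has the right order under a worst-case
latency constraint.

\subsection{Other symmetric functions}
A nonconstant symmetric function takes different values at some two
consecutive counts. At an input with one of these counts, at least
$n/2$ single-bit flips change its value. Lemma~\ref{lem:sens} and
Theorem~\ref{thm:histup} then place its noisy time, up to constant
factors, between those of MAX and the histogram. With unrestricted
ranges, every such function has $T^*=(\log n)^{3/2+o(1)}$ under noise.

\section{Conclusion}
We have found the optimal time of oblivious protocols for MAX and the
histogram in the protocol model, for every range limit in
(\ref{eq:range}). For parity and majority under noise, our bounds leave
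a gap of at most a factor $O(\sqrt{\log\log n})$.

The lower bounds depend on the schedule being fixed in advance, and we
make no claim about protocols that signal through silence or
collisions. The step from the time--energy tradeoffs to bounds on time
uses (\ref{eq:pack}), which need not hold under physical interference
with arbitrary powers. We leave the optimal time in those two settings
open.

\begin{thebibliography}{99}

\bibitem{Giridhar05}
A.~Giridhar and P.~R. Kumar, ``Computing and communicating functions
over sensor networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~23,
no.~4, pp.~755--764, 2005.

\bibitem{Khude05}
N.~Khude, A.~Kumar, and A.~Karnik, ``Time and energy complexity of
distributed computation in wireless sensor networks,'' in \emph{Proc.
IEEE INFOCOM}, 2005, pp.~2625--2637.

\bibitem{Ying06}
L.~Ying, R.~Srikant, and G.~Dullerud, ``Distributed symmetric function
computation in noisy wireless sensor networks with binary data,'' in
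\emph{Proc. WiOpt}, 2006.

\bibitem{Dutta08}
C.~Dutta, Y.~Kanoria, D.~Manjunath, and J.~Radhakrishnan, ``How hard is
computing parity with noisy communications?'' arXiv:1502.02290.
Preliminary version in \emph{Proc. SODA}, 2008, pp.~1056--1065.

\bibitem{Kanoria07}
Y.~Kanoria and D.~Manjunath, ``On distributed computation in noisy
random planar networks,'' arXiv:0712.4059, 2007.

\bibitem{Karamchandani11}
N.~Karamchandani, R.~Appuswamy, and M.~Franceschetti, ``Time and energy
complexity of function computation over networks,'' \emph{IEEE Trans.
Inf. Theory}, vol.~57, no.~12, 2011.

\bibitem{Rajagopalan94}
S.~Rajagopalan and L.~J. Schulman, ``A coding theorem for distributed
computation,'' in \emph{Proc. STOC}, 1994, pp.~790--799.

\bibitem{Balister11}
P.~Balister, B.~Bollob\'as, A.~Anandkumar, and A.~Willsky,
``Energy-latency tradeoff for in-network function computation in random
networks,'' in \emph{Proc. IEEE INFOCOM}, 2011. arXiv:1101.0858.

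\bibitem{Efremenko19}
K.~Efremenko, G.~Kol, and R.~R. Saxena, ``Radio network coding requires
logarithmic overhead,'' in \emph{Proc. FOCS}, 2019.

\bibitem{Efremenko21}
K.~Efremenko, G.~Kol, D.~Paramonov, and R.~R. Saxena, ``Tight bounds
for general computation in noisy broadcast networks,'' in \emph{Proc.
FOCS}, 2021. ECCC report TR21-160.

\bibitem{Gupta00}
P.~Gupta and P.~R. Kumar, ``The capacity of wireless networks,''
\emph{IEEE Trans. Inf. Theory}, vol.~46, no.~2, pp.~388--404, 2000.

\bibitem{Gallager88}
R.~G. Gallager, ``Finding parity in a simple broadcast network,''
\emph{IEEE Trans. Inf. Theory}, vol.~34, no.~2, pp.~176--180, 1988.

\bibitem{Newman04}
I.~Newman, ``Computing in fault tolerance broadcast networks,'' in
\emph{Proc. IEEE Conf. Computational Complexity}, 2004, pp.~113--122.

\bibitem{Goldreich00}
O.~Goldreich, D.~Ron, and M.~Sudan, ``Chinese remaindering with
errors,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~4,
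pp.~1330--1338, 2000.

\bibitem{Reischuk91}
R.~Reischuk and B.~Schmeltz, ``Reliable computation with noisy circuits
and decision trees: a general $n\log n$ lower bound,'' in \emph{Proc.
FOCS}, 1991, pp.~602--611.

\bibitem{Gacs94}
P.~G\'acs and A.~G\'al, ``Lower bounds for the complexity of reliable
Boolean circuits with noisy gates,'' \emph{IEEE Trans. Inf. Theory},
vol.~40, no.~2, pp.~579--583, 1994.

\end{thebibliography}
\end{document}
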